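# Safe Global Optimization with Semiconcave Constraints and Exact Evaluations: Safety Costs Only Logarithms If and Only If the Dimension Is at Least Four

Claude

*Autonomous unpublished manuscript*

*Abstract*— **When parameters are tuned by experiment, every trial may have to satisfy an unknown safety constraint. Such a constraint is often a minimum of smooth margins over time, so it is nonsmooth but semiconcave. We study the worst-case number of exact evaluations needed on a box of fixed dimension $n$. The constraint is semiconcave, the objective is weakly convex, and Lipschitz and one-sided curvature bounds are known on the whole box. The task is to come within $\delta$ of the best point that is connected to the initial point with safety margin $\delta$. No further assumption is made on the shape of the safe region. If unsafe trials are allowed, the complexity is $\delta^{-n/2}$, up to logarithmic factors. We prove that a safe algorithm can match this rate if and only if $n\ge4$. The safe exponent is $1$ for $n=1$, is $5/4$ for $n=2$, and lies between $8/5$ and $5/3$ for $n=3$. The algorithm uses the Delaunay uncertainty function as a safety certificate. Methods that certify safety by Lipschitz balls alone need at least order $\delta^{-(n+1)/2}$ evaluations in every dimension.**

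## I. Introduction

A controller that is tuned on hardware must not crash while it is being tuned. The optimizer therefore cannot sample wherever its uncertainty is largest. It has to work outward from a safe initial point, certifying each trial in advance, and the safe region may be a maze that dictates the order of exploration. The basic question is how many additional experiments this requires.

SafeOpt [13] and its successors [2], [14] assume that the constraint belongs to a known reproducing kernel Hilbert space. Zhao, Alimo, Beyhaghi and Bewley [17] proposed S-DOGS, a kernel-free method that adds Lipschitz safety balls to the Delaunay-based optimizer Δ-DOGS [3]. They study its convergence but give no bound on the number of evaluations. Lipschitz balls are also the safety mechanism in [7], [12]. Exploring a grid with such balls takes order $\delta^{-n}$ evaluations at margin $\delta$, which is the square of the optimal unconstrained count $\delta^{-n/2}$ under a curvature bound [10]. Log-barrier methods [15] are safe for smooth constraints, with local guarantees in the nonconvex case. The closest global result is that of Vinod, Israel and Topcu [16]. They attain the exponent $n/2$ without violations, using gradient information, when the constraints are smooth and strongly convex.

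The constraint in the quadrotor example of [17] is the smallest distance to a wall along a trajectory. A constraint of this kind generally has kinks and a nonconvex safe region. It does retain a one-sided curvature bound, that is, it is semiconcave [4]. This bound supports interpolation between safe points. It gives no protection outside their convex hull, where a new piece of the minimum can become active without warning.

This paper determines the dimensions in which interpolation is nevertheless enough to recover the unconstrained rate. For the problem in Definition 2, with $n$ and the Lipschitz and curvature bounds fixed, the worst-case numbers of evaluations are as follows, up to logarithmic factors.

| Dimension | Unsafe trials allowed | Safe |
|---|---|---|
| $n=1$ | $\delta^{-1/2}$ | $\delta^{-1}$ |
| $n=2$ | $\delta^{-1}$ | $\delta^{-5/4}$ |
| $n=3$ | $\delta^{-3/2}$ | between $\delta^{-8/5}$ and $\delta^{-5/3}$ |
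| $n\ge4$ | $\delta^{-n/2}$ | $\delta^{-n/2}$ |

The main new ingredient is an *overshoot* rule: after an expensive advance, the algorithm deliberately goes further in the same direction. Several tools are borrowed. Empty balls of bounded radius come from α-shapes [6], and packing along normal segments goes back to Dudley [5]. Arya, da Fonseca and Mount [1] paired caps with their polars through the volume product in polytope approximation. The wiring in our three-dimensional example follows Kolmogorov and Barzdin [9].

Section II recalls Δ-DOGS and S-DOGS. Section III states the problem and the algorithm. Section IV proves the upper bounds, and Section V constructs test problems that prove the lower bounds. Section VI concludes.

## II. Review of Δ-DOGS and S-DOGS

Let $S$ be a finite set of evaluated points, and let $d_S(z)$ be the Euclidean distance from $z$ to $S$.

*Definition 1 ([3]):* In a Delaunay simplex of $S$ with circumcenter $o$ and circumradius $r$, the uncertainty function is $e(y)=r^2-\|y-o\|^2$.

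Δ-DOGS samples where an interpolant minus a multiple of $e$ is smallest. We will use the equivalent form

$$e(y)=\max_{z\in\mathbb R^n}\big[d_S(z)^2-\|y-z\|^2\big].\tag{1}$$

To verify (1), write $y=\sum\alpha_ix_i$ as a convex combination of the vertices of its simplex. Then

$$d_S(z)^2\le\sum\alpha_i\|x_i-z\|^2=\|y-z\|^2+\sum\alpha_i\|x_i-y\|^2,$$

with equality at $z=o$.

S-DOGS [17] adds an $L$-Lipschitz constraint $\psi\ge0$. It certifies a point $y$ by the *ball rule*

$$\psi(x)-L\|y-x\|\ge0\quad\text{for some }x\in S.\tag{2}$$

There the uncertainty function guides the search but plays no part in certification.

## III. Safe Learning with Overshoot

### A. Problem Statement

*Definition 2:* Fix $n\ge1$ and $L,K>0$, and let $B=[0,1]^n$. An instance at accuracy $\delta$ consists of $L$-Lipschitz functions $f,\psi:B\to\mathbb R$ and a point $x_0\in B$ such that

$$f+K\|\cdot\|^2\text{ is convex},\qquad \psi-K\|\cdot\|^2\text{ is concave},\qquad\psi(x_0)\ge\delta.$$

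The algorithm knows $L,K,\delta$ and $x_0$. An evaluation at $x$ returns $f(x)$ and $\psi(x)$ exactly, and the first evaluation is at $x_0$. Let $R_\delta$ be the connected component of $\{\psi\ge\delta\}$ containing $x_0$. The algorithm must return an evaluated point $\hat x$ with

$$\psi(\hat x)\ge0,\qquad f(\hat x)\le\min_{R_\delta}f+\delta.\tag{3}$$

A point is *safe* if $\psi\ge0$ there. An algorithm is *safe* if it evaluates only safe points on every instance. We write $N_{\rm safe}(\delta)$ for the least worst-case number of evaluations of a deterministic safe algorithm, and $N_{\rm free}(\delta)$ for the same quantity without the safety requirement.

The class contains every minimum $\psi(x)=\min_t g(x,t)$ with $\|\nabla_xg\|\le L$ and $\nabla_x^2g\preceq2KI$. The index $t$ may range over times, obstacles and separate constraints, and only the minimum is observed. As $\delta\downarrow0$, the sets $R_\delta$ increase to the component of $\{\psi>0\}$ containing $x_0$.

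Throughout, $\delta$ is sufficiently small. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $n,L,K$, and $\tilde O$ also hides a power of $\log(1/\delta)$.

We measure lengths in units of $\sqrt{\delta/K}$ and function values in units of $\delta$. In these units $K=\delta=1$, the box has side $m$, and the Lipschitz bound is $\lambda$. In terms of the original constants,

$$m=\sqrt{K/\delta},\qquad\lambda=L/\sqrt{K\delta}\asymp m.$$

We also replace $\psi$ by $\min\{\psi,1\}$. This preserves the assumptions, the safe points and $R_\delta$.

### B. Overview

The algorithm visits nodes of a grid with $O(m^n)$ nodes, each at most once. Near a node the problem is convex after a quadratic correction, so polylogarithmically many membership tests solve it. Each test is made safe by walking toward the tested point. The number of steps is controlled by the uncertainty $E$ that the walk encounters.

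The difficulty is that $E$ can be of order $m$. This happens when the walk enters a large ball containing no earlier sample. The algorithm then overshoots toward the center of that ball. Either it uses up much of the empty ball, or it is stopped by a wall that constrains the entire safe region. Section IV shows that for $n\ge4$ the average of $E$ over the grid is then polylogarithmic.

### C. Uncertainty Function

Formula (1) is infinite outside the convex hull of $S$. The Lipschitz bound allows us to restrict the centers $z$.

*Definition 3:* Let $Z=\{z:\operatorname{dist}(z,B)\le\lambda+m\}$. For $y\in B$, set

$$e_S(y)=\max_{z\in Z}\big[d_S(z)^2-\|y-z\|^2\big].\tag{4}$$

A maximizer $z$ is called a *witness* for $y$.

The set $Z$ is convex, $\operatorname{diam}Z\asymp m$, and $0\le e_S\le(\operatorname{diam}Z)^2$.

*Lemma 1:* If all points of $S$ are safe, then $\psi\ge-e_S$ on $B$.

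*Proof:* By continuity it suffices to consider an interior point $y$. Concavity gives a vector $p$ with

$$\psi(x)\le\psi(y)+p\cdot(x-y)+\|x-y\|^2\quad(x\in B).$$

Taking $x=y-sp$ with $s\downarrow0$ shows that $\|p\|\le\lambda$. Hence $z=y-p/2$ lies in $Z$, and the right side equals $\psi(y)+\|x-z\|^2-\|y-z\|^2$. Now take $x\in S$ nearest to $z$ and use $\psi(x)\ge0$. ■

### D. Safe Region Exploration and Exploitation

Let $V\subset B$ be a regular grid with spacing $\asymp1$ such that every point of $B$ is within $1/4$ of $V$. For $v\in V$ and $\tau\in[1/4,1/2]$, define

$$\varphi_v(x)=\psi(x)-\|x-v\|^2,\qquad C(v,\tau)=\{x\in B:\varphi_v(x)\ge\tau\}.$$

The function $\varphi_v$ is concave, so $C(v,\tau)$ is convex. This set lies within distance $1$ of $v$, because $\psi\le1$. An *anchor* for $v$ is an evaluated point $a$ with $\varphi_v(a)\ge3/4$.

During a visit to $v$, the set $S$ is frozen: it consists of the points evaluated before the visit, including the anchor.

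*Definition 4:* A *probe* tests whether $y\in C(v,\tau)$. If $y\notin B$ or $\|y-v\|>1$, it answers no. Otherwise it starts at $x=a$ and repeatedly moves toward $y$ by the distance

$$\max\Big\{\frac1{4\lambda},\ \max_{w\in[x,y]}\frac{\|w-x\|}{8(4+e_S(w))}\Big\},\tag{5}$$

or moves to $y$ if that is closer. It evaluates each new point. It answers no as soon as $\varphi_v<\tau$, and answers yes if it reaches $y$ with $\varphi_v(y)\ge\tau$.

*Lemma 2:* If $S$ is safe, then a probe is correct and evaluates only safe points. It uses $O((1+e_S(w))\log m)$ evaluations, where $w$ is the last point of its walk that lies in $C(v,\tau)$.

*Proof:* Correctness follows from convexity. Every step starts at a point $x$ with $\psi(x)\ge1/4$, so a step of length at most $1/(4\lambda)$ is safe. Any other step ends at $x+\theta(w'-x)$, where $w'\in[x,y]$ and $\theta=1/(8(4+e_S(w')))\le1/32$. Since $\|w'-x\|\le2$, semiconcavity and Lemma 1 give

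$$\psi(x+\theta(w'-x))\ge(1-\theta)\psi(x)-\theta\,(e_S(w')+4)\ge\tfrac{31}{128}-\tfrac18>0.$$

Until the walk reaches $w$, this point is a candidate in (5). Each step therefore removes at least the fraction $1/(8(4+e_S(w)))$ of the distance to $w$. Once that distance is at most $1/(4\lambda)$, at most one more step reaches $w$. At most one step follows $w$. ■

*Lemma 3:* Let $F$ be convex and $O(m)$-Lipschitz on $C(v,\tau)$, and suppose $F(x)$ is known once $x$ has been evaluated. Then $\tilde O(1)$ probes produce an evaluated point of $C(v,\tau)$ that minimizes $F$ to within $1/16$.

*Proof:* We use optimization from a membership oracle [8, Section 4.3]. Suppose a convex body in fixed dimension lies between known concentric balls of radii $r<R$. Then a coordinate can be minimized over it to within $\gamma$, deterministically, with a number of membership tests polynomial in $\log(2+R/r+R/\gamma)$. The cited algorithm returns a nearly feasible point. Running it with a polynomially smaller tolerance and contracting toward the center gives a feasible one.

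Apply this to $\{(x,s):x\in C(v,\tau),\ F(x)\le s\le F(a)+1\}$. One probe decides membership. The body has diameter $O(m)$. Since $\varphi_v(a)\ge\tau+1/4$, it contains a known ball of radius $\gtrsim1/m$ near $(a,F(a)+1/2)$. A final probe evaluates the returned point. ■

### E. Overshoot

Let $J=\lceil2\log_2\operatorname{diam}Z\rceil$. During a visit to $v$, put

$$\tau_j=\frac12-\frac j{4J},\qquad C_j=C(v,\tau_j),\qquad0\le j\le J.$$

The visit consists of stages $j=0,1,\dots$, and stage $j$ solves problems over $C_j$ by Lemma 3. Consider the anchor together with the points of $C_j$ evaluated in stage $j$. Let $y_j$ maximize $e_S$ among them, let $E_j=e_S(y_j)$, and let $z_j$ be a witness for $y_j$.

**Algorithm 1** Safe optimization with overshoot

1. Activate a node within $1/4$ of $x_0$, with anchor $x_0$, and push it onto a stack.
2. While the stack is nonempty, pop a node $v$, freeze $S$, and do the following.
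   - (a) *Exploitation, stage 0.* Minimize $f(x)+\|x-v\|^2$ over $C_0$.
   - (b) *Exploration, stage 0.* For each node $v'$ not yet activated with $\|v'-v\|\le1/2$, maximize $\varphi_{v'}$ over $C_0$. If the returned point is an anchor for $v'$, activate $v'$ and push it.
   - (c) If $E_0<64$, end the visit.
   - (d) *Overshoot, stages $j=1,2,\dots$.* Maximize $(z_{j-1}-y_{j-1})\cdot x$ over $C_j$. End the visit at the first $j$ with $E_j\le2E_{j-1}$. Call $(y_{j-1},z_{j-1},E_{j-1})$ the *record* of the visit.
3. Return the evaluated point with the smallest value of $f$.

Stage $j\ge1$ is reached only if $64\cdot2^{j-1}\le E_{j-1}\le(\operatorname{diam}Z)^2$. Hence $j\le J$, as the definition of $C_j$ requires.

## IV. Convergence Analysis

*Theorem 1:* On every instance of Definition 2, Algorithm 1 is safe and returns a point satisfying (3). Its number of evaluations is

$$\tilde O(\delta^{-1})\ \ (n=1),\qquad\tilde O(\delta^{-5/4})\ \ (n=2),\qquad\tilde O(\delta^{-5/3})\ \ (n=3),\qquad\tilde O(\delta^{-n/2})\ \ (n\ge4).$$

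Moreover, $N_{\rm free}(\delta)=\tilde O(\delta^{-n/2})$ for every $n$.

The proof rests on three lemmas about records. The first shows that overshoot turns each record into a constraint on the whole safe region.

*Lemma 4:* Every record $(y,z,E)$ satisfies $64\le E\le4\|z-y\|+4$ and

$$(z-y)\cdot(x-y)\le12JE\,(1+\|x-y\|^2)\quad\text{for every safe }x\in B.\tag{6}$$

*Proof:* The bound $E\ge64$ holds by construction. The anchor is within distance $2$ of $y$, so $d_S(z)\le\|z-y\|+2$. This gives the upper bound on $E$.

Let $j$ be the last stage, so that $y\in C_{j-1}$, and let $x'$ be the point returned in stage $j$. By the stopping rule,

$$2E\ge e_S(x')\ge d_S(z)^2-\|x'-z\|^2=E+2(z-y)\cdot(x'-y)-\|x'-y\|^2.$$

Since $\|x'-y\|\le2$ and $x'$ is optimal to within $1/16$,

$$(z-y)\cdot(w-y)\le E/2+3\le E\quad(w\in C_j).\tag{7}$$

Now let $x$ be safe, so that $\varphi_v(x)\ge-\|x-v\|^2$. Put $\theta=1/(4J(1+\|x-v\|^2))$. Concavity gives

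$$\varphi_v(y+\theta(x-y))\ge\tau_{j-1}-\theta(1+\|x-v\|^2)=\tau_j.$$

Apply (7) at this point, and use $1+\|x-v\|^2\le3(1+\|x-y\|^2)$. ■

From now on, the index $k$ numbers the records $(y_k,z_k,E_k)$ in order of time, and $S_k$ is the frozen set of the corresponding visit. Thus $S_j\cup\{y_j\}\subset S_k$ whenever $j<k$.

*Lemma 5:* Let $E\ge64$ and $\ell$ be powers of two. The number $N$ of records with $E\le E_k<2E$ and $\ell\le\|z_k-y_k\|<2\ell$ satisfies

$$N\lesssim m^n\ell\,E^{-(n+1)/2}\qquad\text{and}\qquad N\lesssim J\,m^nE^{1-n/2}.\tag{8}$$

*Proof:* Consider only these records, and assume there is at least one. Lemma 4 gives $8\le\ell\lesssim m$ and $E\le8\ell$. Hence $\sqrt E\le\min\{\ell,m\}$ for small $\delta$. Write $\nu_k=(z_k-y_k)/\|z_k-y_k\|$.

We attach two convex bodies to each record and bound the total volume of each family.

*Step 1: bodies of centers.* Partition $\mathbb R^n$ into cubes of side $\ell$. For the cube $Q$ containing $y_k$, let $Z_Q=\{z\in Z:\operatorname{dist}(z,Q)\le2\ell\}$. This convex set contains $z_k$ and the ball of radius $\sqrt E$ about $y_k$. The function

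$$g_k(z)=d_{S_k}(z)^2-\|y_k-z\|^2$$

is a minimum of affine functions, and $g_k(z_k)=E_k$. Define the convex set

$$D_k=\{z\in Z_Q:g_k(z)\ge E_k/4\}.$$

We claim that $D_k$ contains the tube

$$\{y_k+s(z_k-y_k)+b:\ 1/2\le s\le3/4,\ \|b\|\le\sqrt E/4\}.\tag{9}$$

The tube lies in $Z_Q$ by convexity. Take $y_k$ as the origin. For $x\in S_k$ we have $\|x\|^2-2z_k\cdot x\ge E_k$, so

$$\|x\|^2-2(sz_k+b)\cdot x\ge sE_k+(1-s)\|x\|^2-2b\cdot x\ge\frac{E_k}2-\frac{\|b\|^2}{1-s}\ge\frac{E_k}4.$$

This proves the claim.

If $z\in D_j\cap D_k$ with $j<k$, then $\|z-y_j\|^2\ge\|z-y_k\|^2+E/4$. All these squared distances are $O(\ell^2)$, so each $z$ lies in $O(\ell^2/E)$ of the bodies. Since they are contained in $Z$,

$$\sum_k\operatorname{vol}D_k\lesssim m^n\ell^2/E.\tag{10}$$

By (9), $\operatorname{vol}D_k\gtrsim\ell E^{(n-1)/2}$. This proves the first bound in (8).

*Step 2: polar bodies.* Define

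$$P_k=\{y_k+\xi:\ |\xi\cdot(z-z')|\le E/20\ \text{ for all }z,z'\in D_k\}.$$

This is a translate of $(E/20)(D_k-D_k)^\circ$. We use two standard facts [11]. The Rogers–Shephard inequality gives $\operatorname{vol}(D-D)\le4^n\operatorname{vol}D$ for a convex body $D$. John's theorem gives $\operatorname{vol}A\cdot\operatorname{vol}A^\circ\ge c_n>0$ for an origin-symmetric convex body $A$. Therefore

$$\operatorname{vol}D_k\cdot\operatorname{vol}P_k\gtrsim E^n.\tag{11}$$

Since $D_k$ contains $z_k$ and the tube (9), every $y_k+\xi\in P_k$ satisfies

$$\|\xi\|\le\sqrt E/10,\qquad|\xi\cdot(z_k-y_k)|\le E/10.\tag{12}$$

We claim that the bodies $P_k$ belonging to one cube $Q$ are pairwise disjoint. Let $e^Q_S(x)$ be given by (4) with $Z_Q$ in place of $Z$, for any $x\in\mathbb R^n$. It is nonincreasing as $S$ grows. Fix $x=y_k+\xi\in P_k$. Choosing the center $z_k$ and using (12),

$$e^Q_{S_k}(x)\ge E_k+2\xi\cdot(z_k-y_k)-\|\xi\|^2>E/2.$$

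On the other hand,

$$e^Q_{S_k\cup\{y_k\}}(x)\le\max_{z\in Z_Q}\big[\min\{g_k(z),0\}+2\xi\cdot(z-y_k)\big].\tag{13}$$

Write $z=z_k+s(z'-z_k)$ with $z'\in D_k$. If $z\in D_k$, take $s=1$. Otherwise choose $s>1$ so that $g_k(z')=E_k/4$. In both cases $2\xi\cdot(z-y_k)\le(2+s)E/10$.

If $s\le2$, the bracket in (13) is at most $2E/5$. If $s>2$, concavity gives $g_k(z)\le(1-3s/4)E_k\le-sE/4$, and the bracket is negative. Thus $e^Q_S(x)$ exceeds $E/2$ before record $k$ and is below $E/2$ afterwards. This can happen only once, which proves the claim.

By (12), $P_k$ lies within distance $\ell$ of its cube. Hence

$$\sum_k\operatorname{vol}P_k\lesssim\operatorname{vol}\bigcup_kP_k.\tag{14}$$

*Step 3: the union of the polar bodies is thin.* Put $T=24JE/\ell$ and $u=1/(8T)\le\ell$. All record points are safe, so (6) gives

$$\nu_k\cdot(y_j-y_k)\le T(1+\|y_j-y_k\|^2)\quad\text{for all }j,k.\tag{15}$$

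Define a distance between records by

$$\rho(j,k)^2=\|y_j-y_k\|^2+u^2\|\nu_j-\nu_k\|^2.$$

Choose a maximal set $\mathcal N$ of records with mutual distances at least $5\sqrt E$.

Let $s,s'\in[u/2,u]$ and $d=\|y_j-y_k\|$. Applying (15) in both orders, and using $\|s\nu_j-s'\nu_k\|^2\ge ss'\|\nu_j-\nu_k\|^2$, we obtain

$$\|(y_j+s\nu_j)-(y_k+s'\nu_k)\|^2\ge d^2+\tfrac{u^2}4\|\nu_j-\nu_k\|^2-4uT(1+d^2)\ge\tfrac14\rho(j,k)^2-\tfrac12.$$

For distinct $j,k\in\mathcal N$ this exceeds $4E$. The $\sqrt E$-neighborhoods of the segments $y_k+[u/2,u]\nu_k$, $k\in\mathcal N$, are therefore disjoint. Each has volume $\gtrsim uE^{(n-1)/2}$, and all lie in a cube of side $O(m)$. Thus

$$|\mathcal N|\lesssim m^nT\,E^{-(n-1)/2}.\tag{16}$$

For any record $j$, choose $k\in\mathcal N$ with $\rho(j,k)<5\sqrt E$. Then $d\le5\sqrt E$ and $\|\nu_j-\nu_k\|\le40T\sqrt E$. Applying (15) in both orders again,

$$|\nu_k\cdot(y_j-y_k)|\le T(1+d^2)+d\,\|\nu_j-\nu_k\|\lesssim TE.$$

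Together with (12), this shows that every $x\in P_j$ satisfies

$$\|x-y_k\|\le6\sqrt E,\qquad|\nu_k\cdot(x-y_k)|\lesssim TE.$$

These conditions define a set of volume $O(TE^{(n+1)/2})$. By (14) and (16),

$$\sum_k\operatorname{vol}P_k\lesssim m^nT^2E.\tag{17}$$

*Step 4: conclusion.* By (11), the Cauchy–Schwarz inequality, (10) and (17),

$$NE^{n/2}\lesssim\sum_k\sqrt{\operatorname{vol}D_k\operatorname{vol}P_k}\lesssim m^nT\ell=24Jm^nE.$$

This is the second bound in (8). ■

In the plane, the depth-first order of the visits gives a better estimate.

*Lemma 6:* Let $n=2$, and let $\ell$ be a power of two. The sum of $E_k$ over records with $\ell\le\|z_k-y_k\|<2\ell$ is $O(m^2\sqrt\ell)$.

*Proof:* We may assume $8\le\ell\lesssim m$. Group these records by the grid square of side $\ell/8$ containing $y_k$, and by the signed coordinate direction closest to $z_k-y_k$. There are $O(m^2/\ell^2)$ groups.

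Fix a group and number its records $1,2,\dots$ in order of time. Choose coordinates centered in its square so that

$$y_k=(\alpha_k,\beta_k),\qquad z_k-y_k=(p_k,q_k),\qquad|p_k|\le q_k,\qquad\ell/2\le q_k\le2\ell.$$

For $j<k$, put $\Delta=y_j-y_k$ and $A=(p_k/q_k)\Delta_1+\Delta_2$. Then $|A|\le\ell/4$. Since $y_j\in S_k$,

$$2q_kA\le\|\Delta\|^2-E_k\le3\Delta_1^2+2A^2-E_k.$$

As $2(q_k-A)\in[\ell/2,5\ell]$, it follows that $\ell A\le6\Delta_1^2-E_k/5$.

Define affine functions on $I=[-2\ell,2\ell]$ by $\Lambda_k(\zeta)=\ell\beta_k-6\alpha_k^2+\alpha_k\zeta$. The last inequality says that

$$\Lambda_j(\zeta_k)\le\Lambda_k(\zeta_k)-E_k/5\quad(j<k),\qquad\text{where }\zeta_k=\ell p_k/q_k+12\alpha_k\in I.\tag{18}$$

Let $G\subset I$ be a grid that contains both endpoints, has spacing at most $\sqrt\ell$, and has $O(\sqrt\ell)$ points. Put $F_k=\max_{j\le k}\Lambda_j$ and

$$\Phi_k(\alpha)=\min_{\zeta\in G}[F_k(\zeta)-\alpha\zeta]-\min_{\zeta\in I}[F_k(\zeta)-\alpha\zeta]\ \ge0.$$

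Then $\Phi_1=0$. Both minima are piecewise affine in $\alpha$, with slope equal to minus the minimizer. By convexity, the grid minimizer is adjacent to the minimizer over $I$ whenever both are unique. Hence $\Phi_k$ is $\sqrt\ell$-Lipschitz.

Fix $\alpha=\alpha_k$ and pass from $F_{k-1}$ to $F_k$. The function $\Lambda_k(\zeta)-\alpha_k\zeta$ is constant, so by (18) the minimum over $I$ rises by at least $E_k/5$. The minimum over $G$ rises by at most $\sum_G(F_k-F_{k-1})$. Therefore

$$E_k/5\le\Phi_{k-1}(\alpha_{k-1})-\Phi_k(\alpha_k)+\sqrt\ell\,|\alpha_k-\alpha_{k-1}|+\sum_G(F_k-F_{k-1}).$$

Sum over $k\ge2$, using $|F_k|\lesssim\ell^2$ on $I$ and $E_1\lesssim\ell$. The group contributes

$$O\Big(\ell^{5/2}+\sqrt\ell\sum_k|\alpha_k-\alpha_{k-1}|\Big).\tag{19}$$

The algorithm traverses its activation tree depth first, and each record point is within distance $1$ of its node. The polygon through all record points, in order of time, thus has length $O(m^2)$.

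Between consecutive records of one group, this polygon has length at least $|\alpha_k-\alpha_{k-1}|$ inside the concentric square of triple side. Indeed, it either stays in that square or travels at least $\ell/8$ before leaving it. The tripled squares have bounded overlap, so the sums in (19) total $O(m^2)$ over all groups. Summing (19) proves the lemma. ■

*Proof of Theorem 1:* Safety follows from Lemma 2 by induction over the visits.

For $v\in V$, let $U_v$ be the set of points of $R_\delta$ within $1/4$ of $v$. On $U_v$ we have $\varphi_v\ge15/16$, so $U_v\subset C(v,1/2)$. Suppose $v$ is visited and $U_v\cap U_{v'}\ne\emptyset$. If $v'$ has not yet been activated, step (b) returns a point with $\varphi_{v'}\ge7/8$ and activates it.

The nonempty sets $U_v$ form a finite closed cover of the connected set $R_\delta$, so their intersection graph is connected. All their nodes are therefore visited. At a node whose set $U_v$ contains a minimizer of $f$ over $R_\delta$, step (a) returns a point with $f\le\min_{R_\delta}f+1/8$. This proves (3).

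By Lemmas 2 and 3, a visit without a record costs $\tilde O(1)$ evaluations. A visit with record $k$ costs $\tilde O(E_k)$, because the maximum uncertainty in each of its stages is at most $2E_k$. The total is $\tilde O(m^n+\sum_kE_k)$.

There are $O(J^2)$ relevant pairs $(E,\ell)$, so Lemma 5 gives

$$\sum_kE_k\lesssim J^3m^n\max_{E\ge1}\min\big\{E^{(4-n)/2},\ mE^{(1-n)/2}\big\}.$$

The maximum is at most $1$ for $n\ge4$, at most $m^{1/3}$ for $n=3$, and at most $m$ for $n=1$. For $n=2$, Lemma 6 gives $\sum_kE_k\lesssim m^{5/2}$. The stated bounds follow from $m\asymp\delta^{-1/2}$.

If unsafe evaluations are allowed, replace each probe by one direct evaluation, omit the overshoot, and return the best safe point. This costs $\tilde O(m^n)$ evaluations. ■

## V. Worst-Case Test Problems

*Theorem 2:* For the problem in Definition 2, the following hold.

- (a) $N_{\rm safe}(\delta)\ge N_{\rm free}(\delta)\gtrsim\delta^{-n/2}$ for every $n$.
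- (b) $N_{\rm safe}(\delta)\gtrsim\delta^{-1}$, $\delta^{-5/4}$ and $\delta^{-8/5}$ for $n=1$, $2$ and $3$, respectively.
- (c) For every $n$, an algorithm whose evaluations obey the ball rule (2) needs $\gtrsim\delta^{-(n+1)/2}$ evaluations in the worst case.

We keep the normalized units and place the origin at the center of $B$.

### A. A Hidden Minimum

*Proof of (a):* This is the classical argument [10]. Take $\psi=1$ and

$$f_c(x)=-\tfrac1{36}\big(\max\{9-\|x-c\|^2,0\}\big)^2.$$

This function is continuously differentiable and $O(1)$-Lipschitz. Its Hessian is at least $-2I$ almost everywhere, and its minimum is below $-2$.

The box contains $\gtrsim m^n$ disjoint balls of radius $3$. Answer $f=0$ to every evaluation. As long as one ball contains no evaluated point, the answers are consistent with $f_c$ centered in that ball, and no evaluated point satisfies (3). ■

### B. Mazes

For $z\in\mathbb R^n$ and $0\le r\le\lambda/2$, define the *hole*

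$$q_{z,r}(x)=\min\{1,\ 1+\|x-z\|^2-r^2\}.$$

It equals $1$ outside the open ball of radius $r$ about $z$. It is $\lambda$-Lipschitz, and $q_{z,r}-\|\cdot\|^2$ is concave. The last two properties are preserved by infima.

*Lemma 7:* Run a safe algorithm on an instance with $\psi\le1$, and let $S$ be the current set of evaluated points. For every $z$, one evaluation decreases $\min\{d_S(z),\lambda/2\}^2$ by at most $1$. In particular, every new point is within distance $1$ of $S$.

*Proof:* Put $r=\min\{d_S(z),\lambda/2\}$. The constraint $\min\{\psi,q_{z,r}\}$ is admissible and agrees with $\psi$ on $S$. The algorithm chooses the same next point $x$ for both constraints, so safety forces $\|x-z\|^2\ge r^2-1$. For the last statement, take $z=x$. ■

Let $M=\lfloor m/400\rfloor$ and $W=50M$. A *maze* is a self-avoiding path $\Gamma\subset B$ along edges of $10\mathbb Z^n$ that starts at $x_0$. It lies in $\{|x_1|\le2W\}$, except for a final straight tail that ends at $x_1=3W$. Its objective and constraint are

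$$f(x)=-\lambda x_1,\qquad\psi_\Gamma=\inf\{q_{z,2}:\operatorname{dist}(z,\Gamma)\ge2\}.$$

We have $\psi_\Gamma=1$ on $\Gamma$, and every safe point is at distance less than $2$ from $\Gamma$. Both properties persist if we add holes whose open balls miss $\Gamma$. By (3), the algorithm must evaluate a point near the end of the tail.

For a safe point $x$, let $\pi(x)$ be the arc-length parameter of a nearest point of $\Gamma$. Nonconsecutive edges of $\Gamma$ are at least $10$ apart. If two safe points are within distance $1$, their nearest points are less than $5$ apart, so they lie on the same edge or on consecutive edges. Hence, for safe $x$ and $x'$,

$$\|x-x'\|\le1\quad\Longrightarrow\quad|\pi(x)-\pi(x')|<8.\tag{20}$$

*Proof of (c):* Let $\Gamma$ be a serpentine of length $\asymp m^n$ in $[-W,W]^n$, followed by the tail. Under the ball rule, the returned point is joined to $x_0$ by a chain of distinct evaluated points with steps at most $1/\lambda$. By (20), any $\lfloor\lambda\rfloor$ steps increase $\pi$ by less than $8$. The chain therefore has $\gtrsim\lambda m^n\asymp m^{n+1}$ points. ■

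### C. Dimensions One, Two and Three

*Proof of (b):* For $n=1$, take $\psi=1$, $f(x)=-\lambda x$ and $x_0=0$. Apply Lemma 7 with $z=\max S+\lambda/2$. It shows that $\max S$ grows by at most $2/\lambda$ per evaluation. Hence $\gtrsim\lambda m\asymp\delta^{-1}$ evaluations are needed.

For $n=2,3$, put $\ell=\min\{W/32,\lambda/8\}\asymp m$, and let $\mathbf e_i$ denote the coordinate vectors. The maze consists of *rows* parallel to $\mathbf e_1$, each spanning $|x_1|\le W$. They are traversed in alternating directions, with the last row leading into the tail. Consecutive rows are joined by connectors in $\{W\le|x_1|\le2W\}$.

*Rows for $n=2$.* Place the rows at $x_2=20b$, for integers $0\le b<M$. Traverse them in increasing order, with straight connectors. Put $t=1$, $\nu=\mathbf e_2$ and $\psi=\psi_\Gamma$.

*Rows for $n=3$.* Put $u=\lceil\ell^{1/5}\rceil$, $t=1/u$ and $\nu=\mathbf e_3+t\mathbf e_2$. Place the rows at

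$$(x_2,x_3)=(20a,20b),\qquad0\le a,b<M,$$

where $a$ is an integer and $b$ is a multiple of $u$. Traverse them in nondecreasing order of the *height* $\nu\cdot x=20t(a+ub)$. Distinct rows of equal height are at least $20u^2$ apart.

To build the connectors, use units of $10$, and let the first coordinate be the depth beyond the common end of the two rows. Join row $(a,b)$ to row $(a',b')$ along

$$\begin{aligned}(0,2a,2b)&\to(2c,2a,2b)\to(2c,2a,2b+1)\to(2c,2a'+1,2b+1)\to(2c+1,2a'+1,2b+1)\\&\to(2c+1,2a'+1,2b')\to(2c+1,2a',2b')\to(0,2a',2b').\end{aligned}$$

Only the first and last legs contain vertices whose last two coordinates are both even. Two connectors on the same side can therefore meet only if they have the same $c$ and share either $b$ or $a'$. Each connector shares $b$ or $a'$ with fewer than $2M$ others. A greedy choice of $c\in\{1,\dots,2M\}$ makes all connectors disjoint, and they also miss the tail.

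Let $\psi$ be the infimum of $\psi_\Gamma$ and the holes $q_{w\pm u\mathbf e_3,u}$, where $w$ ranges over the row points with $|w_1|\le W-u$. The open balls of these holes miss $\Gamma$. If $x$ is safe and $\|x-w\|<2$ for such a $w$, then $2u|x_3-w_3|\le1+\|x-w\|^2<5$.

*Common properties.* Put $\sigma=10\lceil\sqrt{\ell t}\rceil$. For $n=3$ we have $\sigma\le10u^2$. In both dimensions, with height measured by $\nu\cdot x$, the following hold.

- (i) If $w$ is a row point with $|w_1|\le3W/4+2$, then every safe $x$ with $\|x-w\|<2$ satisfies $|\nu\cdot(x-w)|\le5t$.
- (ii) Relative to a given row, each earlier row is either lower by at least $20t$, or has the same height and is at least $\sigma$ away.

*Counting evaluations.* On each row, mark lattice points at spacing $\sigma$ in $\{|x_1|\le W/2\}$. Let $s_1<s_2<\cdots$ be the arc-length parameters of the marks. Let $T_k$ be the first time that a point with $\pi\ge s_k$ is evaluated. By Lemma 7 and (20), all points evaluated up to time $T_k$ have $\pi<s_k+8$.

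Fix $k\ge2$, let $g$ be the $k$-th mark, and put $z=g+\ell\nu$. Define

$$H(x)=\|x-z\|^2-\|g-z\|^2=\|x-g\|^2-2\ell\,\nu\cdot(x-g).$$

The point evaluated at time $T_k$ is within distance $10$ of $g$. By (i), it satisfies $H\le100+10\ell t$.

We claim that $H(x)\ge30\ell t$ for every $x$ evaluated up to time $T_{k-1}$. If $\|x-g\|\ge W/4\ge8\ell$, then $H(x)\ge32\ell^2$, because $\|\nu\|\le2$. Otherwise the nearest point of $\Gamma$ to $x$ lies on the row of $g$ or on an earlier row, and (i) applies. There are two cases.

- If that row is lower, then $\nu\cdot(x-g)\le-15t$, so $H(x)\ge30\ell t$.
- If it has the same height, then $\|x-g\|\ge\sigma-10$. This follows from (ii) for an earlier row, and from $\pi(x)<s_{k-1}+8$ for the row of $g$. Hence $H(x)\ge(\sigma-10)^2-10\ell t\ge30\ell t$, since $\ell t$ is large.

This proves the claim. Also $\|g-z\|^2+30\ell t\le(\lambda/2)^2$, so Lemma 7 gives

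$$T_k-T_{k-1}\ge20\ell t-100\ge\ell t.$$

Each row has $\asymp m/\sqrt{\ell t}$ marks and therefore costs $\gtrsim m^{3/2}t^{1/2}$ evaluations. For $n=2$ there are $\asymp m$ rows, which gives $m^{5/2}\asymp\delta^{-5/4}$. For $n=3$ there are $\asymp m^2t$ rows and $t\asymp m^{-1/5}$, which gives $m^{7/2}t^{3/2}\asymp m^{16/5}\asymp\delta^{-8/5}$. ■

Theorems 1 and 2 together give the result in the title.

*Corollary 1:* For the problem in Definition 2, with $n,L,K$ fixed, the ratio $N_{\rm safe}(\delta)/N_{\rm free}(\delta)$ is bounded by a power of $\log(1/\delta)$ as $\delta\to0$ if and only if $n\ge4$.

## VI. Conclusions and Future Work

For semiconcave constraints with known bounds and exact evaluations, the Delaunay uncertainty function can certify safety as well as guide the search. Combined with overshoot, it attains the unconstrained worst-case rate, up to logarithms, in every fixed dimension $n\ge4$, whatever the shape of the safe region. The ball rule cannot achieve this in any dimension, and no safe algorithm can achieve it for $n\le3$.

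The exact exponent for $n=3$ remains open within $[8/5,5/3]$. The bounds count evaluations only, their constants grow quickly with $n$, and the algorithm has not been tested numerically. Unlike the ball rule, its safety depends on the curvature bound being valid on the whole box. Removing the logarithms and allowing noisy evaluations are natural next steps.
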